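# Nonlinear Reconstruction for PDEs with Discontinuities: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lanthaler, Molinaro, Hadorn and Mishra proved that linear reconstruction is inefficient for the solution operators of the advection and inviscid Burgers' equations, whereas shift-DeepONets and Fourier neural operators are efficient. We give a short, self-contained proof of all six statements that make up this separation. One matrix inequality yields every lower bound. The upper bounds follow from an exact identity for sampled step functions and from bisection. No approximation theorem for neural networks is used. The argument also removes a boundedness hypothesis, and it lowers the depth needed for accuracy $\epsilon$ from $O(\log^2\epsilon^{-1})$ to $O(1)$ for advection and to $O(\log\epsilon^{-1})$ for Burgers' equation.

## 1 Introduction

Solutions of hyperbolic PDEs carry jumps whose positions depend on the data. This is an obstacle for operator learning methods such as DeepONet (Lu et al., 2021), which expand every output in one fixed basis. Lanthaler, Molinaro, Hadorn and Mishra (2022), cited below as [LMHM], quantified the obstacle for two model problems. They also showed that it is overcome by shift-DeepONet and by the Fourier neural operator (FNO) of Li et al. (2021).

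Their lower bounds rest on the spectral theory of covariance operators, with a separate argument for the number of sensors. Their upper bounds recover the parameters of the input and rebuild the solution from them. This requires networks for multiplication, division and inverse trigonometric functions, which come from the results of Yarotsky (2017) and E & Wang (2018), combined with analytic continuation and partitions of unity. The present paper replaces these tools by three observations.

- Finite differences of the translates of a jump form an identity matrix, up to a small perturbation. Such a matrix is far from every matrix of low rank. This gives all the lower bounds, including the one for sensors, directly in $L^1$.
- On a short interval, the samples of a box wave have at most one nonzero difference. Its position is therefore revealed by the sign of a function that is *linear* in the samples. Nothing needs to be divided, and no angle needs to be computed.
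- Rotation through a fixed angle is linear. Each bisection step for the characteristic equation of Burgers' equation therefore costs a bounded number of neurons. The same iteration recovers the phase of the input. This iteration is the CORDIC-type method of Zechmeister (2018).

## 2 Methods

**Setting.** Functions on $\mathbb T=\mathbb R/2\pi\mathbb Z$ are identified with periodic functions on $\mathbb R$, and networks receive the coordinate $x\in[0,2\pi)$. Given an operator $\mathcal G$ and an input measure $\mu$, the error of an approximation $\mathcal N$ is
$$\mathscr E(\mathcal N)=\mathbb E_{\bar u\sim\mu}\,\|\mathcal G(\bar u)-\mathcal N(\bar u)\|_{L^1(0,2\pi)}.$$
We write $\sigma(t)=\max(t,0)$ and $H=1_{(0,\infty)}$. All networks in the upper bounds have activation $\sigma$. The architectures below, and the measures of complexity recalled in **SM** A, are those of [LMHM].

**DeepONet.** The input is read at $m$ fixed sensor points. A branch net maps these values to coefficients $\beta_k$, and a trunk net supplies functions $\tau_k$:
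$$\mathcal N(\bar u)(x)=\sum_{k=1}^p\beta_k(\bar u)\,\tau_k(x).$$

**shift-DeepONet.** Two further networks compute scales $\mathcal A_k$ and shifts $\gamma_k$ from the sensor values:
$$\mathcal N(\bar u)(x)=\sum_{k=1}^p\beta_k(\bar u)\,\tau_k\big(\mathcal A_k(\bar u)x+\gamma_k(\bar u)\big).\tag{2.1}$$

**Fourier neural operators (FNO).** A shallow network lifts $(\bar u(x),x)$ to $v(x)\in\mathbb R^{d_v}$. It is followed by layers $v\mapsto\sigma(Wv+b+\mathcal Kv)$ and a pointwise linear projection. With grid points $x_j=2\pi j/N$ and multiplier matrices $P(\nu)$, the convolution is
$$\mathcal Kv(x)=\sum_{|\nu|\le k_{\max}}P(\nu)\,\frac1N\sum_{j=0}^{N-1}v(x_j)\,e^{i\nu(x-x_j)}.\tag{2.2}$$
We only need constant biases $b$.

## 3 Theoretical Results

**Context.** The main result of [LMHM] consists of their Theorems 3.1–3.6. Each theorem below implies the one with the same number there. Constants $c,C>0$ depend only on the equation, the final time $T$ and $\mu$. We take $\epsilon\in(0,\frac12]$, since the network for $\epsilon=\frac12$ serves for all larger tolerances.

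**Linear Advection Equation.** The solution operator of $\partial_tu+a\,\partial_xu=0$ on $\mathbb T$ is $\mathcal G_{\rm adv}(\bar u)=\bar u(\cdot-aT)$. Let $\mu$ be the law of the periodic box wave
$$\bar u(x)=h\,1_{[-w/2,w/2]}(x-\xi),$$
where $h\in[\underline h,\overline h]$, $w\in[\underline w,\overline w]$ and $\xi\in[0,2\pi]$ are independent and uniform, and $\underline h,\underline w>0$. We make explicit the convention $\overline w<2\pi$, which says that the box does not fill the circle. (The shift-DeepONet construction in [LMHM] uses $w<\pi$.)

**Linear reconstruction is inefficient for $\mathcal G_{\rm adv}$.**

**Theorem 3.1.** *Every DeepONet with $m$ sensors and $p$ basis functions satisfies*
$$\mathscr E\ge\frac{c}{\min(m,p)}.$$
*Hence $\mathscr E\le\epsilon$ forces $m,p\gtrsim\epsilon^{-1}$ and, with the convention of **SM** A, $\mathrm{size}\gtrsim mp\gtrsim\epsilon^{-2}$.*

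The proof is in **SM** B.2. For fixed $h$ and $w$, the sensors give at most $2m$ different readings outside a null set of shifts. The bound in $m$ is therefore a rank bound, just like the bound in $p$.

**Bounded depth suffices for shift-DeepONet.**

**Theorem 3.2.** *There is a shift-DeepONet with $\mathscr E\le\epsilon$ and*
$$p\le C,\quad m\le C\epsilon^{-1},\quad \mathrm{width}\le C,\quad\mathrm{depth}\le C,\quad\mathrm{size}\le C\epsilon^{-1}.$$

**Bounded size suffices for FNO.**

**Theorem 3.3.** *There is an FNO with $\mathscr E\le\epsilon$ and*
$$N\le C\epsilon^{-1},\quad k_{\max}=1,\quad d_v\le C,\quad\mathrm{depth}\le C,\quad\mathrm{size}\le C.$$

Both theorems are proved in **SM** B.3 from one identity. A jump of height $J$ at $s$ is located by the sign of $J(y-s)$ in the first case, and by the sign of $J\sin(y-s)$ in the second.

**Inviscid Burgers' Equation.** Let $\mathcal G_{\rm Burg}(\bar u)$ be the entropy solution of $\partial_tu+\partial_x(u^2/2)=0$ on $\mathbb T$ at time $T$. Let $\mu$ be the law of $\bar u(x)=-\sin(x-\xi)$, with $\xi$ uniform on $[0,2\pi]$. We allow every time $T>1$ after shock formation. The statements in [LMHM] assume $T>\pi$.

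**Linear reconstruction is inefficient for $\mathcal G_{\rm Burg}$.**

**Theorem 3.4.** *Every DeepONet with $p$ basis functions satisfies $\mathscr E\ge c/p$. Hence $\mathscr E\le\epsilon$ forces $\mathrm{size}\ge p\gtrsim\epsilon^{-1}$.*

This follows in **SM** B.4 from the same lemma as Theorem 3.1.

**Logarithmic size suffices for shift-DeepONet and FNO.**

**Theorem 3.5.** *There is a shift-DeepONet with $\mathscr E\le\epsilon$ and*
$$p=1,\quad m=2,\quad\mathrm{width}\le C,\quad\mathrm{depth}\le C\log\epsilon^{-1},\quad\mathrm{size}\le C\log\epsilon^{-1}.$$

**Theorem 3.6.** *For every grid size $N\ge3$ there is an FNO with $\mathscr E\le\epsilon$ and*
$$k_{\max}=1,\quad d_v\le C,\quad\mathrm{depth}\le C\log\epsilon^{-1},\quad\mathrm{size}\le C\log\epsilon^{-1}.$$

The proofs, in **SM** B.5, run one bisection to find a phase and a second to find the foot of a characteristic.

**Comparison.** The table lists where the conclusions improve.

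| | [LMHM] | This paper |
|---|---|---|
| Advection, lower bound | assumes an $L^\infty$ bound on $\mathcal N$ | no such assumption |
| Advection, shift-DeepONet depth | $O(\log^2\epsilon^{-1})$ | $O(1)$ |
| Advection, FNO size | $O(\log^2\epsilon^{-1})$ | $O(1)$ |
| Burgers, size of either architecture | $O(\log^2\epsilon^{-1})$ | $O(\log\epsilon^{-1})$ |

## 4 Discussion

**Related Work.** The separation, the two model problems and the use of the characteristic formula (B.5) come from [LMHM], whose lower bounds build on Lanthaler, Mishra & Karniadakis (2022). We know of no other proof of the full set of statements. Zhu, Chen & Deng (2024) study the same equations with a different architecture.

Differences of translated jumps are a standard tool for worst-case Kolmogorov widths; see Ohlberger & Rave (2015) and Greif & Urban (2019) in $L^2$, and Welper (2015) in $L^1$. Testing against an orthogonal projection and taking a trace is also classical. Malykhin & Ryutin (2024), following Gluskin, use it for averaged widths. Lemma B.2 combines these two ideas with an average over grids.

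Locating a jump from linear measurements goes back at least to Harten (1989) and Eckhoff (1995), and De Ryck, Mishra & Ray (2019) express Harten's procedure through ReLU networks. The idea of thresholding a first Fourier mode already appears in [LMHM].

The iteration in Lemma B.3 is a variant of the CORDIC algorithm of Volder (1959). The characteristic equation $\theta-T\sin\theta=z$ has the form of Kepler's equation, and we solve it by the one-sided scheme of Zechmeister (2018, §3.1). Networks that extract binary digits go back to Bartlett, Maiorov & Meir (1998). Rim et al. (2020) use deep networks for bisection-type inversion of transport maps in hyperbolic problems. Multiplying by an indicator with a few ReLUs, as in Lemma B.1, is a familiar device; see Petersen & Voigtlaender (2018).

**Conclusions.** On these two problems, the separation between linear and nonlinear reconstruction needs only linear algebra, bisection and the method of characteristics. As in [LMHM], the theorems count parameters and do not bound the magnitudes of the weights. They concern approximation only and make no claim about training.

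## References

- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.* 10, 1998.
- C. Dafermos. *Hyperbolic Conservation Laws in Continuum Physics*. Springer, 2005.
- T. De Ryck, S. Mishra, D. Ray. On the approximation of rough functions with deep neural networks. arXiv:1912.06732, 2019.
- W. E, Q. Wang. Exponential convergence of the deep neural network approximation for analytic functions. *Sci. China Math.* 61, 2018.
- K. Eckhoff. Accurate reconstructions of functions of finite regularity from truncated Fourier series expansions. *Math. Comp.* 64, 1995.
- C. Greif, K. Urban. Decay of the Kolmogorov $N$-width for wave problems. arXiv:1903.08488, 2019.
- A. Harten. ENO schemes with subcell resolution. *J. Comput. Phys.* 83, 1989.
- S. Lanthaler, S. Mishra, G. Karniadakis. Error estimates for DeepONets: a deep learning framework in infinite dimensions. *Trans. Math. Appl.* 6, 2022.
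- [LMHM] S. Lanthaler, R. Molinaro, P. Hadorn, S. Mishra. Nonlinear reconstruction for operator learning of PDEs with discontinuities. arXiv:2210.01074, 2022.
- Z. Li et al. Fourier neural operator for parametric partial differential equations. *ICLR*, 2021.
- L. Lu et al. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. *Nat. Mach. Intell.* 3, 2021.
- Yu. Malykhin, K. Ryutin. Widths and rigidity of unconditional sets and random vectors. arXiv:2404.10098, 2024.
- M. Ohlberger, S. Rave. Reduced basis methods: success, limitations and future challenges. arXiv:1511.02021, 2015.
- P. Petersen, F. Voigtlaender. Optimal approximation of piecewise smooth functions using deep ReLU neural networks. *Neural Netw.* 108, 2018.
- D. Rim, L. Venturi, J. Bruna, B. Peherstorfer. Depth separation for reduced deep networks in nonlinear model reduction. arXiv:2007.13977, 2020.
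- J. Volder. The CORDIC trigonometric computing technique. *IRE Trans. Electron. Comput.* EC-8, 1959.
- G. Welper. Transformed snapshot interpolation. arXiv:1505.01227, 2015.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Netw.* 94, 2017.
- M. Zechmeister. CORDIC-like method for solving Kepler's equation. arXiv:1808.07062, 2018.
- Y. Zhu, J. Chen, W. Deng. R-adaptive DeepONet. arXiv:2408.04157, 2024.

---

# Supplementary Material

## A Measures of Complexity

The width of a (shift-)DeepONet is the sum of the widths of its component networks, and its depth is the largest of their depths. Its size is
$$\mathrm{size}=(m+p)\,\mathrm{width}+\mathrm{width}^2\,\mathrm{depth}.$$
For DeepONet, [LMHM] adopt the convention $\mathrm{width}\gtrsim\min(m,p)$, which gives $\mathrm{size}\gtrsim mp$. We use it only for the size statement in Theorem 3.1.

The depth of an FNO is its number of layers, and its size is its number of parameters. For $k_{\max}=1$ and constant biases, $\mathrm{size}\lesssim d_v^2\,\mathrm{depth}$.

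All upper bounds on size in Section 3 thus follow from the bounds on the other quantities.

## B Mathematical Details

### B.1 A ReLU building block

A *switch* is the map $(b,t)\mapsto bH(t)$. A *switch network* has switches as its neurons, with both arguments affine in the preceding layer. The identity, $\sigma$ and $H$ are special cases of a switch.

A *shift-DeepONet with switches* is (2.1) with switch networks as its components. An *FNO with switches* is a composition, applied to $(\bar u(x),x)$, of pointwise switch networks and affine layers $v\mapsto Wv+b+\mathcal Kv$.

**Lemma B.1.** *Let $\mathcal N$ be an FNO with switches whose output is essentially bounded in $(\bar u,x)$. Alternatively, let it be a shift-DeepONet with switches for which all the factors $\beta_k$ and $\tau_k(\cdots)$ in (2.1) are essentially bounded. Then for each $\eta>0$ there is a ReLU network of the same architecture with error at most $\mathscr E(\mathcal N)+\eta$. The numbers $m,p,N,k_{\max}$ are unchanged. The width, $d_v$ and depth grow by a factor that is absolute for FNO and depends only on $p$ for shift-DeepONet.*

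*Proof.* Clipping to an interval $[-M,M]$ is a ReLU operation:
$$\mathrm{clip}(b,M)=\sigma(b+M)-\sigma(b-M)-M\qquad(M\ge0).$$
Replace each switch by $\mathrm{clip}(b,\lambda\sigma(t))$, which takes two ReLU layers of width three. For every fixed $(b,t)$, this is *equal* to $bH(t)$ once $\lambda$ is large. Also clip the FNO output, or the branch and trunk outputs, at their assumed bound. Call the result $\mathcal N_\lambda$.

In the FNO case, $\mathcal N_\lambda$ has the required form. Pointwise ReLU layers are FNO layers with $\mathcal K=0$, and affine layers are realized by $y=\sigma(y)-\sigma(-y)$.

Computing $\mathcal N(\bar u)(x)$ involves finitely many evaluations of switches. For an FNO, these take place at $x$ and at the grid points. By induction along the computation, for almost every $(\bar u,x)$ we have $\mathcal N_\lambda(\bar u)(x)=\mathcal N(\bar u)(x)$ for all large $\lambda$. The $\mathcal N_\lambda$ are uniformly bounded, so $\mathscr E(\mathcal N_\lambda)\to\mathscr E(\mathcal N)$ by dominated convergence. ∎

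It therefore suffices to construct bounded networks with switches whose error is at most $\epsilon/2$.

### B.2 Proof of Theorem 3.1

**Lemma B.2.** *Let $f\in L^1(\mathbb T)$ and $0<r\le\pi$. Suppose that $f=J\,(H+g)$ on $(-r,r)$, where $J\ne0$ and $g$ is $\Lambda$-Lipschitz. Then for all $q\ge1$ and all measurable $b_k,e_k:\mathbb T\to\mathbb R$,*
$$\iint_{\mathbb T^2}\Big|f(x-\xi)-\sum_{k=1}^qb_k(\xi)e_k(x)\Big|\,dx\,d\xi\ \ge\ \frac{|J|\,r^2}{4\kappa q},\qquad\kappa=4+\lceil16\Lambda^2r^2\rceil.$$

*Proof.* Dividing by $J$, we may assume $J=1$. Let $E(x,\xi)$ be the expression inside the absolute value, and put $n=\kappa q$ and $\delta=r/n$. For $s,t\in(0,\delta)$, consider the interlacing points
$$y_i=t+s+i\delta\quad(0\le i\le n),\qquad \xi_j=t+j\delta\quad(1\le j\le n).$$
We have $0<|y_i-\xi_j|<r$, and $y_{i-1}<\xi_j<y_i$ exactly when $i=j$. Hence the $n\times n$ matrix $D_{ij}=E(y_i,\xi_j)-E(y_{i-1},\xi_j)$ can be written as
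$$D=I+G-B,\qquad |G_{ij}|\le\Lambda r/n,\qquad\operatorname{rank}B\le q.$$

Let $\Pi$ be the orthogonal projection onto $\ker B$. Its entries have modulus at most $1$, and its trace is at least $n-q$. The Frobenius norms satisfy $\|\Pi\|_F\le\sqrt n$ and $\|G\|_F\le\Lambda r$. Therefore
$$2\sum_{i,j}|E(y_i,\xi_j)|\ \ge\ \sum_{i,j}|D_{ij}|\ \ge\ \operatorname{tr}(D\Pi)=\operatorname{tr}\Pi+\operatorname{tr}(G\Pi)\ \ge\ n-q-\Lambda r\sqrt n\ \ge\ \frac n2.$$

Now integrate over $(s,t)\in(0,\delta)^2$. In the area-preserving coordinates $(x-\xi,\xi)$ on $\mathbb T^2$, the points $(y_i,\xi_j)$ sweep out disjoint squares of side $\delta$. Thus $\iint|E|\ge n\delta^2/4=r^2/(4n)$. ∎

*Proof of Theorem 3.1.* Put
$$r=\min(\underline w,\,2\pi-\overline w)\in(0,\pi].\tag{B.1}$$
Any two jumps of an input are at least $r$ apart. Fix $h$ and $w$. The exact solution is then a uniformly distributed translate of the periodic function $f=h1_{(0,w]}$. This function satisfies the hypothesis of Lemma B.2 with $J=h$ and $g=0$.

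The DeepONet output has the form $\sum_kb_k(\xi)e_k(x)$ with $p$ terms. For almost every $\xi$, it also has this form with at most $2m$ terms. Indeed, there are at most $2m$ values of $\xi\in\mathbb T$ at which an edge of the box meets a sensor. They cut $\mathbb T$ into at most $2m$ arcs, and on each arc the sensor values are constant. Take the $b_k$ to be the indicators of these arcs, and the $e_k$ to be the corresponding outputs.

Apply the lemma with $q=\min(p,2m)$, and average over $h\ge\underline h$ and $w$. ∎

### B.3 Proof of Theorems 3.2 and 3.3

**Step 1: Sampling.** Take $r$ from (B.1). Choose $N\le C\epsilon^{-1}$ so that $\Delta=2\pi/N$ satisfies $\Delta\le r/2$ and $2\overline h\Delta\le\epsilon/2$. Let $x_j=j\Delta$ for $j\in\mathbb Z$, and let $\bar u_\Delta$ equal $\bar u(x_j)$ on $[x_j,x_{j+1})$.

We discard the null set of inputs that jump at a grid point. Then $\bar u_\Delta$ differs from $\bar u$ in only two grid intervals per period, so
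$$\|\mathcal G_{\rm adv}(\bar u)-\bar u_\Delta(\cdot-aT)\|_{L^1}\le2\overline h\Delta\le\epsilon/2.$$
We show that both architectures, with switches, compute $\bar u_\Delta(x-aT)$ exactly for almost every $x$.

**Step 2: An identity.** Fix grid points $z_0<\dots<z_K$ with spacings in $[r/2,r]$, such that $[z_0,z_K]\supset[-aT,2\pi-aT]$ and $K\le C$. Each cell $(z_{k-1},z_k)$ contains at most one jump of $\bar u$. Let $s_k$ be the first grid point to the right of that jump, or $s_k=z_k$ if there is none. Put $J_k=\bar u(z_k)-\bar u(z_{k-1})$. For $y\in(z_0,z_K)$ off the grid,
$$\bar u_\Delta(y)=\bar u(z_0)+\sum_{k=1}^KJ_kH(y-s_k).\tag{B.2}$$

For any function $\omega:\mathbb R\to\mathbb R$, we have
$$F_k^\omega(y):=\sum_{z_{k-1}<x_j\le z_k}\big(\bar u(x_j)-\bar u(x_{j-1})\big)\,\omega(y-x_j)=J_k\,\omega(y-s_k),\tag{B.3}$$
because only the term with $x_j=s_k$ can be nonzero. If $y\ne s_k$ and $\omega(y-s_k)$ has the same sign as $y-s_k$, it follows that
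$$J_kH(y-s_k)=|J_k|\,H\big(F_k^\omega(y)\big)-\sigma(-J_k).\tag{B.4}$$
For $J_k\ge0$ this is immediate. For $J_k<0$, use $H(s_k-y)=1-H(y-s_k)$.

**Step 3: shift-DeepONet.** Use the $m=N$ grid points as sensors, and take $\omega(t)=t$. Then $F_k^\omega(x-aT)=J_kx+F_k^\omega(-aT)$, so (B.2) and (B.4) give
$$\bar u_\Delta(x-aT)=\Big[\bar u(z_0)-\sum_{k=1}^K\sigma(-J_k)\Big]+\sum_{k=1}^K|J_k|\,H\big(J_kx+F_k^\omega(-aT)\big).$$
This is (2.1) with $p=K+1$ and trunk functions $1,H,\dots,H$. The scales and shifts are linear in the sensor values. The branch coefficients are bounded and need one ReLU layer of bounded width. Lemma B.1 now gives Theorem 3.2.

**Step 4: FNO.** Let $I\subset\mathbb T$ be a fixed arc, and let $\psi$ be a trigonometric polynomial of degree at most one. An FNO with switches, of bounded size and with $k_{\max}=1$, computes the *masked convolution*
$$x\mapsto\sum_{x_j\in I}\bar u(x_j)\,\psi(x-x_j).$$
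To see this, note that on the grid points in $[0,2\pi)$, the indicator $1_I$ is a linear combination of at most three functions $H(x-\zeta)$. One switch layer therefore produces $\bar u1_I$ on the grid. Then apply (2.2), with $P(\nu)$ equal to $N$ times the $\nu$-th Fourier coefficient of $\psi$.

The constants $\bar u(z_k)$ are masked convolutions, with $\psi=1$ and an arc containing a single grid point. Shifting the index in (B.3) shows that $F_k^{\sin}(y)$, with $y=x-aT$, is a difference of two masked convolutions:
$$F_k^{\sin}(y)=\sum_{z_{k-1}<x_j\le z_k}\bar u(x_j)\sin(y-x_j)-\sum_{z_{k-1}\le x_j<z_k}\bar u(x_j)\sin(y-\Delta-x_j).$$
Compute these $O(K)$ functions in parallel, keeping $x$ in one further channel.

In the $k$-th cell, $\bar u_\Delta(y)=\bar u(z_{k-1})+J_kH(y-s_k)$ off the grid, and $|y-s_k|<\pi$. So (B.4) applies there with $\omega=\sin$, and almost everywhere
$$\bar u_\Delta(y)=\sum_{k=1}^K\big[H(y-z_{k-1})-H(y-z_k)\big]\Big[\bar u(z_{k-1})-\sigma(-J_k)+|J_k|\,H\big(F_k^{\sin}(y)\big)\Big].$$
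Every product here is a multiplication by a value of $H$. The right side is thus a pointwise switch network of bounded size in the channels already computed. Its values lie in $[0,\overline h]$ almost everywhere, and Lemma B.1 gives Theorem 3.3. ∎

### B.4 Proof of Theorem 3.4

We first describe the solution for the datum $-\sin x$. The characteristic starting at $\theta$ carries the value $-\sin\theta$ and reaches $\Psi(\theta)=\theta-T\sin\theta$ at time $T$.

On $[0,\pi]$ the function $\Psi$ is strictly convex, with $\Psi(0)=0$, $\Psi'(0)<0$ and $\Psi(\pi)=\pi$. It therefore has exactly one zero $\theta_T\in(0,\pi)$. It is negative on $(0,\theta_T)$, and $\Psi'\ge\Psi'(\theta_T)>0$ on $[\theta_T,\pi]$.

Since $\Psi(2\pi-\theta)=2\pi-\Psi(\theta)$, we have $\Psi>2\pi$ on $(2\pi-\theta_T,2\pi)$. Moreover, $\Psi$ maps $[\theta_T,2\pi-\theta_T]$ onto $[0,2\pi]$ with an increasing Lipschitz inverse $\Theta$. Define the Lipschitz function
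$$U(z)=-\sin\Theta(z),\qquad z\in[0,2\pi].\tag{B.5}$$
The description of $\Psi$ also shows that
$$\theta<\Theta(z)\iff z-\theta+T\sin\theta>0\qquad(0<\theta<2\pi,\ \ 0\le z\le2\pi).\tag{B.6}$$

Carry out this construction at every time $t$, with $\theta_t=0$ for $t\le1$. It gives a classical solution on $0<x<2\pi$, whose periodic extension has the traces $u_-=\sin\theta_t$ and $u_+=-\sin\theta_t$ at $x=0$. These satisfy the Rankine–Hugoniot condition $u_-^2=u_+^2$ for a stationary shock and the entropy condition $u_-\ge u_+$. A piecewise classical solution satisfying these two conditions is the unique entropy solution (Dafermos, 2005). By translation invariance,
$$\mathcal G_{\rm Burg}(\bar u)(x)=U\big((x-\xi)\bmod2\pi\big)\quad\text{for almost every }x.\tag{B.7}$$

*Proof of Theorem 3.4.* Extend $U|_{(0,2\pi]}$ periodically. On $(-\pi,\pi)$, the extension is a Lipschitz function plus $JH$, where $J=-2\sin\theta_T\ne0$. Apply Lemma B.2 with $r=\pi$ and $q=p$. ∎

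### B.5 Proof of Theorems 3.5 and 3.6

Write $\delta_\ell=2\pi\,2^{-\ell}$.

**Lemma B.3.** *For each $L\ge1$ there are switch networks $\Xi$ and $\Phi$, of width at most $7$ and depth $L$, such that:*

*(a) for $0<\phi<2\pi$, the value $\Xi(\cos\phi,\sin\phi)$ lies in $[0,\phi]$ and within $\delta_L$ of $\phi$;*

*(b) for $0\le z\le2\pi$, we have $|\Phi(z)|\le1$ and $|\Phi(z)-U(z)|\le\delta_L$.*

*Proof.* Bisection for a target $\theta^*\in[0,2\pi]$ starts at $\theta=0$. At step $\ell=1,\dots,L$, it replaces $\theta$ by the trial value $\theta'=\theta+\delta_\ell$ if $\theta'<\theta^*$. By induction, $0\le\theta^*-\theta\le\delta_\ell$ after step $\ell$. The trial value satisfies $0<\theta'<2\pi$ and $|\theta'-\theta^*|\le\delta_\ell$.

Given a phase $\phi$, we store the state
$$S=\big(\theta,\ \cos(\theta-\phi),\ \sin(\theta-\phi)\big).$$
The trial state $S'$ is obtained by adding $\delta_\ell$ to the first entry and rotating the other two through the angle $\delta_\ell$. It is thus a fixed affine function of $S$.

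Suppose that the test $\theta'<\theta^*$ can be written as $t>0$, with $t$ affine in $S'$ and in one stored input $z$. Then a bisection step is
$$S\mapsto S+(S'-S)\,H(t).$$
This is a layer of three switches, with four more to carry $S$ and $z$. It remains to specify the tests.

(a) Take $\theta^*=\phi$. The initial state $(0,\cos\phi,-\sin\phi)$ is linear in the input. We have $|\theta'-\phi|<\pi$ at every step, including the first, where $\theta'=\pi$. So we may take $t=-\sin(\theta'-\phi)$. The output is $\theta$.

(b) Take $\theta^*=\Theta(z)$ and $\phi=0$, with initial state $(0,1,0)$. By (B.6), we may take $t=z-\theta'+T\sin\theta'$. The output is $-\sin\theta$. ∎

Since $U$ is Lipschitz on $[0,2\pi]$, part (b) gives
$$|\Phi(\tilde z)-U(z)|\le C\delta_L\qquad\text{for }z,\tilde z\in[0,2\pi]\text{ with }|z-\tilde z|\le\delta_L.\tag{B.8}$$

*Proof of Theorem 3.5.* Two sensors read $\bar u(3\pi/2)=\cos\xi$ and $\bar u(0)=\sin\xi$. Set
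$$\tilde\xi=\Xi(\cos\xi,\sin\xi),\qquad\tau(y)=\Phi\big(y+2\pi H(-y)\big),\qquad\mathcal N(\bar u)(x)=\tau(x-\tilde\xi).$$
This is a shift-DeepONet with switches, with $p=1$ and $\beta_1=\mathcal A_1=1$.

Let $0<\xi<2\pi$. If $x\notin[\tilde\xi,\xi]$, then $x-\xi$ and $x-\tilde\xi$ have the same sign, so their residues modulo $2\pi$ differ by at most $\delta_L$. By (B.7) and (B.8), the pointwise error is then at most $C\delta_L$. The remaining interval has length at most $\delta_L$, and the error on it is at most $2$.

Hence $\mathscr E(\mathcal N)\le C2^{-L}$, which is at most $\epsilon/2$ for some $L\le C\log\epsilon^{-1}$. The trunk values are bounded by $1$, so Lemma B.1 applies. ∎

*Proof of Theorem 3.6.* The input has only the Fourier modes $\nu=\pm1$, and for $N\ge3$ the sums in (2.2) compute them exactly. The multiplier $P(\nu)=-i\nu$ therefore produces $-\bar u'$. One affine layer with $k_{\max}=1$ thus gives
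$$\big(-\bar u'(x),\,-\bar u(x)\big)=(\cos z,\sin z),\qquad z=(x-\xi)\bmod2\pi.$$
Apply $\Phi\circ\Xi$ pointwise. By Lemma B.3 and (B.8), whenever $z\ne0$ the output is bounded by $1$ and lies within $C\delta_L$ of $U(z)$. By (B.7), the error is at most $C2^{-L}$. Choose $L$ as before and apply Lemma B.1. ∎
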